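\documentclass[3p,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\begin{document}

\begin{frontmatter}

\title{A logarithmic mixing threshold for treatment and trend effects in weighted quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted quantile regression for longitudinal data applies generalized least squares to the signs of the residuals, using a stationary correlation matrix. In this paper we ask how precise it can become as the number $n$ of visits grows. We consider subject-level covariates combined with polynomial time trends, stationary errors with strong mixing coefficients $\alpha(k)\to0$, and the asymptotic variance for a large number of subjects. This variance is at least
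$cn^{-1}\exp\{-C\sum_{k\le n}k^{-1}\alpha(k)\log(1/\alpha(k))\}$,
both for the weighted estimator and for every estimator that is regular when only the conditional quantile is restricted. For each prescribed mixing rate no faster than $1/k$, we construct errors that attain the bound apart from the constants and the factor $\log(1/\alpha(k))$. Hence the condition $\alpha(k)=O((\log k)^{-\gamma})$ rules out a variance of smaller order than $1/n$ if and only if $\gamma>1$. If the mixing coefficients are summable, the long-run variance of the signs is automatically positive, and in these designs the gain over working independence vanishes as $n\to\infty$. Both restrictions fail for mean regression, even with $1$-dependent errors.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Many longitudinal studies are run to compare groups of subjects and to follow their trends over time. The precision of such a comparison depends on the number $n$ of visits and on the correlation between them. In mean regression, correlation can improve even the order of the variance. If the errors are first differences of white noise with unit variance, then generalized least squares estimates a constant mean with variance $12/\{n(n+1)(n+2)\}$, while the sample mean has variance $2/n^2$. Higher differences give still faster rates \citep{Adenstedt1974}. The theorem of \citet{Grenander1954}, by which ordinary least squares is asymptotically efficient for polynomial trends, excludes these errors by assuming a positive spectral density.

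Quantile regression \citep{KoenkerBassett1978} has an analogue of generalized least squares, due to \citet{Jung1996}, in which residuals are replaced by their signs. \citet{FuWang2012} and \citet{WangFengDong2019} studied ways of modeling the dependence of the signs. \citet{LuFan2013}, following the approach of \citet{Sutradhar2003} to mean regression, allowed the signs an arbitrary stationary correlation matrix. They derived the asymptotic covariance of the resulting estimator and reported gains over working independence. Their covariance formula is that of generalized least squares. However, not every stationary correlation matrix belongs to a sequence of signs, so the formula alone does not show how much can be gained.

Some restrictions on such sequences are known. A sufficiently deep exponential zero of the spectral measure forces a finitely valued stationary sequence to be periodic \citep{BorichevSodinWeiss2018}; see \citet{LachiezeRey2025} for random fields. Bounded fluctuations of a counting process force a periodic component, which is incompatible with mixing \citep{AizenmanGoldsteinLebowitz2001}. If $\sum k\alpha(k)<\infty$, a zero long-run variance gives bounded fluctuations, so in that case the signs have positive long-run variance. \citet{Bradley1994} showed that the partial sums of a stationary strongly mixing sequence are either tight after centering or dissipate. The closest result to ours is that of \citet{Bradley1981}: if the variances of the partial sums tend to infinity and the maximal correlations satisfy $\sum\rho(2^k)<\infty$, then the variances grow linearly. Slow strong mixing gives no control of maximal correlations, so that theorem does not apply here. We know of no earlier result that yields linear growth from a logarithmic strong mixing rate.

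In this paper we prove a lower bound for the variance of treatment and trend effects that holds under any strong mixing rate. It shows that a rate slightly faster than $1/\log k$ already keeps the variance above a multiple of $1/n$. The proof follows a clipped partial sum through successive doublings of its length. Clipping loses very little at each doubling and makes control of maximal correlations unnecessary. We then construct stationary errors which show that the rate $1/\log k$ is critical. Strongly mixing Gaussian sequences with a slowly vanishing spectral density are classical \citep{IbragimovRozanov1978}, but here the signs themselves must have the corresponding property, and this calls for a different construction.

Section \ref{sec2} sets out the model, and Section \ref{sec3} states the results. Section \ref{sec4} constructs the example. Section \ref{sec5} discusses the designs that are covered, and Section \ref{sec6} concludes. The regularity conditions and all proofs are in the Appendix.

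\section{Quantile regression models with stationary errors}\label{sec2}

Let $m$ independent subjects each be observed at $n$ equally spaced visits, with
\[
y_{ij}=x_{ij}^T\beta_\tau+\varepsilon_{ij},\qquad P(\varepsilon_{ij}<0)=\tau,\qquad i=1,\dots,m,\quad j=1,\dots,n.
\]
The covariates combine a subject-level vector $z_i$ with a polynomial of fixed degree $d\ge0$ in time:
\begin{equation}\label{design}
x_{ij}=z_i\otimes(1,j/n,\dots,(j/n)^d)^T .
\end{equation}
Let $T_n$ be the $n\times(d+1)$ matrix with entries $(j/n)^r$. The design matrix of subject $i$ is $X_i=z_i^T\otimes T_n$, and $T_n^TT_n/n$ tends to the Hilbert matrix $H=(1/(r+r'+1))_{0\le r,r'\le d}$.

The errors of a subject are $n$ consecutive terms of a stationary sequence $(\varepsilon_t)_{t\in\mathbb Z}$ with marginal density $f$. Put
\[
I_t=I(\varepsilon_t<0),\qquad \psi_t=\tau-I_t,\qquad \psi=(\psi_1,\dots,\psi_n)^T,\qquad \Sigma_n=\cov(\psi).
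\]
The estimator of \citet{LuFan2013} solves a smoothed form of
\[
\sum_{i=1}^m X_i^T\Gamma_i\hat\Sigma_n^{-1}\{\tau-I(y_i<X_i\beta)\}=0,
\]
where $\hat\Sigma_n$ is built from sample autocorrelations of the signs and, in the present model, $\Gamma_i$ is $f(0)$ times the identity. The stationary structure is correctly specified here. Their limiting covariance for $\sqrt m(\hat\beta_\tau-\beta_\tau)$, as $m\to\infty$ with $n$ fixed, is therefore
\begin{equation}\label{cov}
f(0)^{-2}\{E(z_iz_i^T)\}^{-1}\otimes M_n,\qquad M_n=(T_n^T\Sigma_n^{-1}T_n)^{-1}.
\end{equation}
Under working independence (WI), $M_n$ is replaced by
\[
M_n^{WI}=(T_n^TT_n)^{-1}T_n^T\Sigma_nT_n(T_n^TT_n)^{-1},
\]
and $M_n^{WI}-M_n$ is positive semidefinite. We study these two matrices as $n$ grows. Thus the limit in $m$ is always taken first.

Dependence is measured by the strong mixing coefficients
\[
\alpha(k)=\sup\bigl\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\varepsilon_t,t\le0),\ B\in\sigma(\varepsilon_t,t\ge k)\bigr\}\le\tfrac14 .
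\]
The function $\ell(a)=a\log(1/a)$, with $\ell(0)=0$, increases on $[0,1/4]$. Define
\[
A_n=\sum_{k=1}^n\frac{\ell(\alpha(k))}{k}.
\]
If $\alpha(k)\to0$, then $A_n=o(\log n)$.

\section{Asymptotic properties}\label{sec3}

We first record that a lower bound for $M_n$ applies beyond one estimator. The next lemma is an instance of the efficiency bound of \citet{Chamberlain1987}.

\begin{lemma}\label{lem:eff}
Assume conditions A1--A3 of the Appendix and fix $n$. Any estimator of $\beta_\tau$ that is regular in the model restricting only the conditional $\tau$th quantiles has limiting covariance at least \eqref{cov}.
\end{lemma}

\begin{theorem}\label{thm:lower}
Under conditions A1--A3, every $\Sigma_n$ is nonsingular and
\[
\lambda_{\min}(M_n)\ \ge\ \frac cn\,e^{-CA_n}\qquad\text{for all } n>d.
\]
Here $C$ is an absolute constant, and $c>0$ depends on $d$ and on the law of the errors. In particular $\lambda_{\min}(M_n)\ge n^{-1-o(1)}$, and $\inf_n n\lambda_{\min}(M_n)>0$ if $A_n$ is bounded.
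\end{theorem}

\begin{theorem}\label{thm:nogain}
Assume conditions A1--A3. Suppose that $A_n$ is bounded and $\sum_k|\cov(I_0,I_k)|<\infty$; both hold if $\sum_k\alpha(k)<\infty$. Then $s_0=\sum_{k\in\mathbb Z}\cov(I_0,I_k)$ is positive, and
\[
\lim_{n\to\infty} nM_n=\lim_{n\to\infty} nM_n^{WI}=s_0H^{-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:example}
Let $F$ be a marginal distribution as in condition A2, for instance a shifted normal distribution. Let $a(k)\le1$ decrease to $0$, with $a(k)\ge1/k$ for large $k$. There is a stationary error sequence with marginal $F$ such that $\alpha(k)\le a(k)$ for all large $k$ and
\[
\lambda_{\max}(M_n)\le\lambda_{\max}(M_n^{WI})\le\frac Cn\exp\Bigl\{-c\sum_{k=1}^n\frac{a(k)}k\Bigr\}\qquad\text{for all } n>d.
\]
Here $c>0$ depends only on $\tau$, and $C$ only on $\tau$ and $d$.
\end{theorem}

\begin{corollary}\label{cor}
Consider all models that satisfy A1--A3 and have $\alpha(k)=O((\log k)^{-\gamma})$, where $\gamma>0$. If $\gamma>1$, each of them has $\inf_n n\lambda_{\min}(M_n)>0$. If $\gamma\le1$, one of them has $nM_n\to0$. If $\gamma<1$, the smallest attainable order of the eigenvalues of $M_n$ is
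\[
n^{-1}\exp\{-(\log n)^{1-\gamma+o(1)}\}.
\]
\end{corollary}

By Theorem \ref{thm:nogain} and Lemma \ref{lem:eff}, under summable mixing no regular estimator keeps an advantage over working independence in the design \eqref{design} as $n\to\infty$. The positivity of $s_0$, which has to be assumed in mean regression, is part of the conclusion here.

The exponents in Theorems \ref{thm:lower} and \ref{thm:example} differ by the factor $\log(1/\alpha(k))$. Near the threshold this is a factor $\log\log k$. The rate $1/\{\log k\,(\log\log k)^{2+\delta}\}$ with $\delta>0$ rules out $nM_n\to0$, and the rate $1/(\log k\,\log\log k)$ does not.

\section{Construction of the example}\label{sec4}

The errors of Theorem \ref{thm:example} are built from a hierarchy of blocks. At each level, the sign sums of two neighboring blocks are given a small negative correlation by a density of the type of \citet{Sarmanov1966}. The reductions in variance multiply over the levels, whereas the mixing coefficient is governed by the largest single correlation that crosses the gap. The block boundaries are memoryless, so that they do not themselves link the past to the future.

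Put $r_j=\epsilon\,a(4^j)$, where $\epsilon\le1/100$ is a constant depending only on $\tau$, to be chosen in the proof. Let
\[
\kappa(x,y)=\frac{x-y}{(1+x^2)(1+y^2)} .
\]
This function is antisymmetric, $|\kappa|\le1$, $|x\kappa(x,y)|\le2$, and both partial derivatives are bounded by $2$.

\begin{enumerate}[Step 1.]
\item Give the bonds $(t,t+1)$, $t\in\mathbb Z$, independent integer heights, each at least $j$ with probability $2^{-j}$ for $j\ge0$. The bonds of height at least $j$ cut $\mathbb Z$ into \emph{$j$-blocks}. A $0$-block is a single site. A $j$-block is a union of consecutive $(j-1)$-blocks, its \emph{children}. The \emph{shape} of a block consists of its length and the heights of its interior bonds. A \emph{typical} $j$-block is one that starts at a given bond of height at least $j$.

\item Given the heights, define by induction on $j$ a law $\pi_B$ for $(I_t)_{t\in B}$ on each $j$-block $B$. For $j=0$ it is the Bernoulli law with mean $\tau$. Once level $j$ is defined, let $Y_B=\sum_{t\in B}(I_t-\tau)$ and let $\nu_B$ be its law under $\pi_B$. Let $\sigma_j^2=EY_B^2$ for a typical $j$-block, averaging over the shape as well. Put
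\[
\phi_j(y,\nu)=\int\kappa(y/\sigma_j,\,u/\sigma_j)\,\nu(du),\qquad \phi_B=\phi_j(Y_B,\nu_B).
\]
Then $|\phi_B|\le1$, and $\phi_B$ has mean zero under $\pi_B$ by antisymmetry.

\item Let a $j$-block $B$ have children $B^1,\dots,B^N$ from left to right. Define $\pi_B$ as the product of their laws, multiplied when $N\ge2$ by the density
\begin{equation}\label{couple}
1-r_j\,\phi_{B^1}\phi_{B^2}.
\end{equation}
Each child keeps its own law as a marginal. Almost surely every finite interval lies in a block, so these laws determine the conditional law of $(I_t)_{t\in\mathbb Z}$ given the heights. The rule commutes with shifts. Hence $(I_t)$ is stationary, and $P(I_t=1\mid\text{heights})=\tau$.

\item Take independent uniform variables $u_t$ on $(0,1)$, independent of everything above. Set $\varepsilon_t=F^{-1}(\tau u_t)$ if $I_t=1$, and $\varepsilon_t=F^{-1}(\tau+(1-\tau)u_t)$ otherwise. Then $\varepsilon_t$ has law $F$, and $I_t=I(\varepsilon_t<0)$ almost surely.
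\end{enumerate}

\section{The labor pain design}\label{sec5}

The labor pain analysis of \citet{LuFan2013} uses a treatment indicator $R_i$, time, and their interaction. After rescaling time, this is the design \eqref{design} with $z_i=(1,R_i)^T$ and $d=1$. Our theorems describe balanced studies of this kind as the follow-up grows. They make no numerical claim about the six visits of that trial.

The simulations in the same paper draw the covariates afresh at each visit, and the largest gains reported there concern those covariates. Some restriction like \eqref{design} is necessary in Theorem \ref{thm:lower}. To see this, let $\tau\le1/2$ and let $\zeta_t$ be independent Bernoulli variables with mean $p$, where $2p(1-p)=\tau$. Then
\[
I_t=\zeta_{t-1}(1-\zeta_t)+\zeta_t(1-\zeta_{t+1})
\]
is a $2$-dependent binary sequence with mean $\tau$, and $\sum_t(-1)^tI_t$ telescopes. In a model with the single covariate $(-1)^j$, the variance is therefore $O(n^{-2})$.

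\section{Conclusion}\label{sec6}

In this paper we have bounded the precision of treatment and trend effects in quantile regression with stationary, strongly mixing errors. The covariance formula of weighted quantile regression is the same as in mean regression, but its possible values are much more limited. The variance cannot fall below $n^{-1-o(1)}$. On the scale of rates $(\log k)^{-\gamma}$, it can be of smaller order than $1/n$ exactly when $\gamma\le1$. Under summable mixing, weighting gives no gain for these effects in the limit of many visits.

We have not determined whether the factor $\log(1/\alpha(k))$ can be removed from Theorem \ref{thm:lower}. If it can, Theorem \ref{thm:example} shows that convergence of $\sum\alpha(k)/k$ is the exact criterion.

\section*{Appendix}

We use the following regularity conditions.
\begin{enumerate}
\item[A1.] The subjects are independent and identically distributed. The covariates have the form \eqref{design} with $n>d$, the vector $z_i$ is bounded, and $E(z_iz_i^T)$ is nonsingular.
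\item[A2.] The errors of subject $i$ are independent of $z_i$ and are distributed as $(\varepsilon_1,\dots,\varepsilon_n)$, where $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and does not depend on $n$. The marginal distribution $F$ satisfies $F(0)=\tau\in(0,1)$ and has a density $f$ that is continuous and positive at $0$.
\item[A3.] $\alpha(k)\to0$ as $k\to\infty$.
\end{enumerate}

Let $\mu$ be the spectral measure of the signs, so that $\cov(I_0,I_k)=\int e^{\ii k\theta}\mu(d\theta)$. Lemmas \ref{lem:merge}--\ref{lem:arc} show that $\mu$ has substantial mass on every short arc near $0$.

For $v>0$, let $\mathcal S(v)$ be the class of complex random variables $Z$ for which there is a level $u_0>0$ such that $X=\min(|Z|^2,u_0)$ satisfies
\begin{equation}\label{class}
EX=v,\qquad EX^k\le(2k-1)!!\,3^{k-1}v^k\quad(k\ge1).
\end{equation}
If $Z\in\mathcal S(v)$, then $E|Z|^2\ge v$. We call $Z$ symmetric if $Z$ and $-Z$ have the same law, and we identify $\mathbb C$ with $\mathbb R^2$ when taking characteristic functions.

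\begin{alemma}\label{lem:merge}
There are absolute constants $C_0$ and $a_0\in(0,1/4]$, with $C_0\ell(a_0)\le1/10$, such that the following holds for $0<a\le a_0$. Let $Z_1,Z_2\in\mathcal S(v)$ be symmetric, and let $|Z_1|$ and $|Z_2|$ have the same law. Suppose that the characteristic function of $Z_1+Z_2$ differs everywhere by at most $32a$ from the product of those of $Z_1$ and $Z_2$. If $|Z-Z_1-Z_2|\le a\sqrt v$, then $Z\in\mathcal S\bigl(2v\{1-C_0\ell(a)\}\bigr)$.
\end{alemma}

\begin{proof}
By scaling, let $v=1$. Let $Z_1^*,Z_2^*$ be independent, with the laws of $Z_1,Z_2$. One level $u_0$ serves for both in \eqref{class}. The nearest-point projection $\Pi$ onto the disc of radius $\sqrt{u_0}$ is odd and $1$-Lipschitz. Hence $D=\Pi Z_1^*+\Pi Z_2^*$ satisfies
\begin{equation}\label{contract}
|D|=|\Pi Z_1^*-\Pi(-Z_2^*)|\le|Z_1^*+Z_2^*|.
\end{equation}
By symmetry, $E|D|^2=2$. For complex $x$ and $y$,
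\[
\tfrac12\bigl(|x+y|^{2k}+|x-y|^{2k}\bigr)\le\sum_{l=0}^k\binom{2k}{2l}|x|^{2l}|y|^{2k-2l},
\]
because, for fixed $|x|$ and $|y|$, the left side increases with $|\mathrm{Re}\,x\bar y|$. Also $\binom{2k}{2l}(2l-1)!!\,(2k-2l-1)!!=(2k-1)!!\binom kl$. Therefore, for $k\ge2$,
\begin{equation}\label{moments}
E|D|^{2k}\le(2k-1)!!\,\{2\cdot3^{k-1}+(2^k-2)3^{k-2}\}\le\tfrac23\,(2k-1)!!\,3^{k-1}2^k .
\end{equation}
In particular $E|D|^{2k}\le12^kk!$ for all $k$, so $Ee^{|D|^2/24}\le2$. Put $b=24\log(1/a)$ and $W=\min(|D|^2,b)$. Integrating the tail bound gives $EW\ge2-48a$.

We next compare $Z$ with the independent sum. For $0<u\le b$ we have $\min(|x|^2,u)=u-u(1-|x|^2/u)_+$. The Fourier transform of $(1-|x|^2)_+$ on $\mathbb R^2$ is a multiple of $J_2(|\xi|)/|\xi|^2$, where $J_2$ is the Bessel function \citep[Chapter IV]{SteinWeiss1971}. It is bounded and $O(|\xi|^{-5/2})$, hence integrable. By Fourier inversion, the expectations of $\min(|x|^2,u)$ at $Z_1+Z_2$ and at $Z_1^*+Z_2^*$ differ by at most an absolute multiple of $au$. The same function is $2\sqrt b$-Lipschitz, so passing from $Z_1+Z_2$ to $Z$ costs at most $2a\sqrt b$. Together with \eqref{contract}, this gives
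\begin{equation}\label{trunc}
E\min(|Z|^2,u)\ge E\min(W,u)-\eta\qquad(0\le u\le b),
\end{equation}
where $\eta=C_1\ell(a)$ and $C_1$ is absolute.

Let $C_0=24+C_1/2$ and $v'=2\{1-C_0\ell(a)\}$. Since $a\le\ell(a)$, we have $v'\le EW-\eta$. Choose $a_0$ so small that $C_0\ell(a)(b+1)\le1/3$ for all $a\le a_0$. This implies $C_0\ell(a_0)\le1/10$ and $v'\ge1$. By \eqref{trunc} and continuity, there is $u_1\in(0,b]$ for which $X'=\min(|Z|^2,u_1)$ has mean $v'$. For $0\le u\le u_1$,
\[
E(X'-u)_+=v'-E\min(|Z|^2,u)\le EW-E\min(W,u)=E(W-u)_+ .
\]
For $u>u_1$ we have $E(X'-u)_+=0$, so the inequality holds for all $u\ge0$. Integrating against $k(k-1)u^{k-2}\,du$ gives $EX'^k\le EW^k\le E|D|^{2k}$ for $k\ge2$.

If $k\le\lceil b\rceil$, then $(v'/2)^k\ge1-kC_0\ell(a)\ge2/3$, so \eqref{moments} gives the bound \eqref{class} for $X'$ and $v'$. For $k\ge\lceil b\rceil$ the bound passes from $k$ to $k+1$, because $EX'^{k+1}\le b\,EX'^k$ and $b\le3(2k+1)v'$.
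\end{proof}

Let $(I_t')$ be an independent copy of $(I_t)$, and put
\[
S_N=\sum_{t=1}^N(I_t-\tau),\qquad Z_N(\theta)=\sum_{t=1}^Ne^{\ii t\theta}(I_t-I_t').
\]
The next lemma starts the induction, and it is where we need $I_t$ to be an integer. It is a form of the principle in \citet{AizenmanGoldsteinLebowitz2001}.

\begin{alemma}\label{lem:start}
Under A2 and A3, for every $R>0$ there is an $L$ with $P(|Z_L(0)|\ge R)\ge1/3$.
\end{alemma}

\begin{proof}
Suppose that this fails for some $R$. By Fubini's theorem, for each $L$ there is a number $b_L$ with $P(|S_L-b_L|\ge R)<1/3$. The events $|S_L-b_L|<R$, $|S_{2L}-S_L-b_L|<R$ and $|S_{2L}-b_{2L}|<R$ have a common point, so $|b_{2L}-2b_L|\le3R$. Iterating gives $|2^{-r}b_{2^rL}-b_L|\le3R$ for all $r$.

By A3 the shift $\vartheta$ of $(I_t)$ is mixing, so $S_N/N\to0$ and hence $b_N/N\to0$. It follows that $|b_L|\le3R$ and $P(|S_L|\ge4R)<1/3$ for every $L$. For a sufficiently large integer $q$, therefore,
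\[
\mathrm{Re}\,Ee^{2\pi\ii S_L/q}\ge\tfrac23\cos(8\pi R/q)-\tfrac13\ge\tfrac16\qquad\text{for all }L.
\]
The operator $\mathcal Uh=e^{2\pi\ii(I_1-\tau)/q}\,h\circ\vartheta$ is unitary on $L^2$, and $\mathcal U^L1=e^{2\pi\ii S_L/q}$. By the mean ergodic theorem, the averages of $\mathcal U^L1$ converge to a function $h$ with $\mathcal Uh=h$, $|h|\le1$ and $\mathrm{Re}\,Eh\ge1/6$. Since $I_1$ is an integer, $h^q\circ\vartheta=e^{2\pi\ii\tau}h^q$. This is impossible, because a mixing transformation has no eigenvalue other than $1$.
\end{proof}

\begin{alemma}\label{lem:arc}
Under A2 and A3, there are $\theta_0,c>0$ such that, for all large $n$ and all $|\theta^*|\le\theta_0$,
\[
\mu([\theta^*-1/n,\ \theta^*+1/n])\ge c\,n^{-1}e^{-20C_0A_n}.
\]
\end{alemma}

\begin{proof}
For $j\ge0$ let $g_j=\lceil2^{(j+j_0)/5}\rceil$ and $b_j=\max\{\alpha(g_j),1/g_j\}$. Take $j_0$ so large that $b_j\le a_0$ for all $j$. Put
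\[
v_0=16\cdot2^{4j_0/5},\qquad v_{j+1}=2v_j\{1-C_0\ell(b_j)\}.
\]
Since $v_{j+1}\ge1.8v_j\ge2^{4/5}v_j$, we have $g_j^4\le v_j$, and hence $g_j\le b_j\sqrt{v_j}$.

Choose $L$ by Lemma \ref{lem:start} with $R=\sqrt{3v_0}+1$, and let $|\theta|\le L^{-2}$. Then $|Z_L(\theta)-Z_L(0)|\le1$, so $P(|Z_L(\theta)|^2\ge3v_0)\ge1/3$. There is thus a level $u_0\le3v_0$ at which $\min(|Z_L(\theta)|^2,u_0)$ has mean $v_0$. Its $k$th moment is at most $(3v_0)^{k-1}v_0$, so $Z_L(\theta)\in\mathcal S(v_0)$.

Let $N_0=L$ and $N_{j+1}=2N_j+g_j$. We claim that $Z_{N_j}(\theta)\in\mathcal S(v_j)$ for all $j$. Split $Z_{N_{j+1}}(\theta)$ into its first $N_j$ terms, its last $N_j$ terms, and a middle part of modulus at most $g_j$. The two outer parts are symmetric, and their moduli have the law of $|Z_{N_j}(\theta)|$.

For complex variables bounded by $1$, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, the expectation of the product is within $16\alpha$ of the product of the expectations \citep[Section 17.2]{IbragimovLinnik1971}. Apply this to the characteristic functions of the two outer parts of $\sum e^{\ii t\theta}I_t$. Subtracting an independent copy replaces each characteristic function by its squared modulus, which at most doubles the error. Lemma \ref{lem:merge} now applies with $a=b_j$, and the claim follows by induction.

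Take $J=5\lceil\log_2n\rceil$ and $N=N_J$. Then $n^5\le2^J\le N=O(2^J)$. Since $g_j\ge2^{\lfloor j/5\rfloor}$ and $\ell(\alpha(k))$ is nonincreasing,
\[
\sum_{j<J}\ell(\alpha(g_j))\le5\sum_{r:\,2^r<n}\ell(\alpha(2^r))\le10A_n .
\]
Also $\sum_j\ell(1/g_j)<\infty$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we obtain a constant $c_1>0$ such that
\[
\int K_N(\theta-u)\,\mu(du)=\frac{E|Z_N(\theta)|^2}{2N}\ge\frac{v_J}{2N}\ge c_1e^{-20C_0A_n}\qquad(|\theta|\le L^{-2}).
\]
Here $K_N$ is the Fej\'er kernel, which has integral $2\pi$ and satisfies $K_N(u)\le\pi^2/(Nu^2)$ for $|u|\le\pi$.

Let $\theta_0=L^{-2}/2$ and $n\ge L^2$. Integrate the last display over $|\theta-\theta^*|\le1/(2n)$. Since $\mu$ has total mass at most $1/4$,
\[
c_1n^{-1}e^{-20C_0A_n}\le2\pi\,\mu([\theta^*-1/n,\theta^*+1/n])+\pi^2n^{-4}.
\]
The last term is negligible because $A_n=o(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
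We begin with a standard bound for polynomials. The variable $\psi_0$ is not in the closed linear span of $\{\psi_t:t<0\}$. Otherwise, by stationarity, it would lie in the span of $\{\psi_t:t\le-k\}$ for every $k$, and this would give $\alpha(k)\ge\tau(1-\tau)$. By the Szeg\H{o}--Kolmogorov theorem, there is thus a zero-free function $\mathcal D$ in the Hardy space $H^2$ with $\mu(d\theta)\ge|\mathcal D(e^{\ii\theta})|^2d\theta/2\pi$.

Let $\mathcal P$ be a polynomial of degree at most $n$, and let $0<\rho<1$. Reflecting the zeros of $\mathcal P$ out of the unit disc leaves $|\mathcal P|$ unchanged on the circle. After this reflection, $|\mathcal P(\rho\zeta)|\ge\rho^n|\mathcal P(\zeta)|$ for $|\zeta|=1$, as is seen factor by factor. The $H^2$ bound $|\mathcal{PD}(\rho\zeta)|^2\le(1-\rho^2)^{-1}\int|\mathcal P|^2d\mu$ then gives
\begin{equation}\label{subexp}
\max_{|\zeta|=1}|\mathcal P(\zeta)|^2\le C_\rho\,\rho^{-2n}\int|\mathcal P(e^{\ii\theta})|^2\mu(d\theta),
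\end{equation}
with $C_\rho$ independent of $n$ and $\mathcal P$. In particular, $\Sigma_n$ is nonsingular.

Let $\lambda=(\lambda_0,\dots,\lambda_d)^T$ be a unit vector, and put $w=\Sigma_n^{-1}T_nM_n\lambda$ and $p(\theta)=\sum_{t=1}^nw_te^{\ii t\theta}$. Then $T_n^Tw=\lambda$ and $\lambda^TM_n\lambda=\int|p|^2d\mu$. This quantity is bounded in $n$, since it is at most $\lambda^TM_n^{WI}\lambda$. We localize $p$ near $0$, as is usual in the study of Christoffel functions \citep{MateNevaiTotik1991}. For fixed $\delta\in(0,1]$, put $h=\lceil\delta n\rceil$ and
\[
q(\theta)=p(\theta)\cos^{2h}(\theta/2)=\sum_{t=1-h}^{n+h}q_te^{\ii t\theta}.
\]
The following hold uniformly in $\lambda$.
\begin{enumerate}
\item[(a)] $\lambda^TM_n\lambda\ge\int|q|^2d\mu$.
\item[(b)] Outside any fixed neighborhood of $0$, $|q|$ is exponentially small in $n$.
\item[(c)] $\sum_tq_t(t/n)^r=\lambda_r+O(1/n)$ for $0\le r\le d$.
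\end{enumerate}
Here (a) holds because $|q|\le|p|$, and (b) follows from \eqref{subexp} with $\rho$ close to $1$. For (c), the sum equals $\sum_tw_tE\{(t+B)/n\}^r$, where $B+h$ is binomial with parameters $2h$ and $1/2$. Expand the power, and use $T_n^Tw=\lambda$ and $E(B/n)^l=O(1/n)$ for $l\ge1$.

Take $\delta=1$. The trigonometric polynomial $q$ has degree at most $2n$, so Bernstein's inequality gives $|\sum_tq_tt^r|\le(2n)^r\|q\|_\infty$. By (c), $\|q\|_\infty\ge c_d>0$ for large $n$. By (b), the maximum of $|q|$ is then attained at some $|\theta^*|\le\theta_0$. Bernstein's inequality also gives $|q|\ge\|q\|_\infty/2$ within distance $1/(4n)$ of $\theta^*$. By (a) and Lemma \ref{lem:arc},
\[
\lambda^TM_n\lambda\ge\frac{c_d^2}4\cdot\frac{c}{4n}\,e^{-20C_0A_{4n}} .
\]
Since $A_{4n}\le A_n+1$, the theorem holds with $C=20C_0$ for large $n$. The remaining values of $n$ are covered by decreasing $c$.
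\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
Drop the subject index. For a small vector $b$, let $\psi^b$ have entries $\tau-I(\varepsilon_j<x_j^Tb)$, and put
\[
e_b=-\{E(\psi^b\psi^T\mid z)\}^{-1}E(\psi^b\mid z)=f(0)\Sigma_n^{-1}Xb+o(|b|).
\]
The expansion is uniform in $z$, because $z$ is bounded and $\Sigma_n$ is nonsingular. Multiply the conditional law of the errors by the density $1+e_b^T\psi$. Under the new law $E(\psi^b\mid z)=0$, so the quantile coefficient is $\beta_\tau+b$. This submodel is differentiable in quadratic mean at $b=0$, with score $f(0)X^T\Sigma_n^{-1}\psi$. The inverse of its information matrix is \eqref{cov}, and the convolution theorem \citep[Theorem 8.8]{vanderVaart1998} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogain}]
If $\sum\alpha(k)<\infty$, then $\alpha(k)=O(1/k)$, so $A_n$ is bounded. The covariances are then summable as well, since $|\cov(I_0,I_k)|\le\alpha(k)$ for $k\ge1$.

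Under the hypotheses of the theorem, $\mu(d\theta)=s(\theta)\,d\theta/2\pi$ with $s$ continuous and $s(0)=s_0$. Lemma \ref{lem:arc} with $\theta^*=0$ gives $s_0>0$. By dominated convergence, $T_n^T\Sigma_nT_n/n\to s_0H$, so $nM_n^{WI}\to s_0H^{-1}$.

Fix $\delta\in(0,1)$ and a neighborhood of $0$ on which $s\ge(1-\delta)s_0$. By (a), (b) and Parseval's identity,
\[
\lambda^TM_n\lambda\ge(1-\delta)s_0\sum_tq_t^2-o(1/n).
\]
Minimizing $\sum q_t^2$ under the constraints (c) gives $\liminf n\sum q_t^2\ge\lambda^TH_\delta^{-1}\lambda$, where $H_\delta$ has entries $\int_{-\delta}^{1+\delta}x^{r+r'}dx$. Letting $\delta\to0$, we get $\liminf n\lambda^TM_n\lambda\ge s_0\lambda^TH^{-1}\lambda$. Since $M_n^{WI}-M_n$ is positive semidefinite, the proof is complete.
\end{proof}

For the example we need to know that many weak interactions do not add up to a large correlation. The following lemma is in the spirit of the tensorization inequalities of \citet{Peyre2010}.

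\begin{alemma}\label{lem:weak}
Let $W_1,W_2,\dots$ be random elements. Suppose that, for every history, the conditional law of $W_l$ has density $1+\xi_l(W_1,\dots,W_l)$ with respect to a fixed probability measure $Q_l$, where $|\xi_l|\le r\le1/100$. Let $\omega_i\ge1$ be functions with $\int\omega_i^4dQ_i\le K$. Suppose that, for $l>i$, changing $W_i$ from $x$ to $x'$ changes $\xi_l$ by at most
\begin{equation}\label{forget}
Kr\{\omega_i(x)+\omega_i(x')\}\,0.9^{\,l-i}.
\end{equation}
If $\Phi$ is a bounded function of the odd-indexed $W_l$, and $\Psi$ of the even-indexed $W_l$, then
\[
|\cov(\Phi,\Psi)|\le C_K\,r\,(\var\Phi\,\var\Psi)^{1/2}.
\]
\end{alemma}

\begin{proof}
In this proof $C$ depends only on $K$. By approximation in $L^2$, assume that $\Phi$ and $\Psi$ depend on finitely many variables. Let $G_l=E(\Psi\mid W_1,\dots,W_l)$, defined for every history by integrating the conditional densities, and let $\Delta_l=G_l-G_{l-1}$.

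Fix an odd $i$, the history $W_{<i}$, and two values $x,x'$ of $W_i$. Put $u=\omega_i(x)+\omega_i(x')$. Let $P^x$ and $P^{x'}$ be the corresponding laws of the later variables. On any finite number of steps,
\[
\frac{dP^x}{dP^{x'}}\le\exp\Bigl\{\frac r{1-r}\sum_{k\ge1}\min(2,\,Ku\,0.9^k)\Bigr\}\le Cu,
\]
because the sum is at most $19\log u+C$.

Let $\Delta_l'$ denote $\Delta_l$ with $W_i$ set equal to $x'$. Since $\Psi$ does not involve $W_i$, we have $\Psi=G_i(x')+\sum_{l>i}\Delta_l'$. Taking expectations under $P^x$ gives
\[
G_i(x)-G_i(x')=\sum_{l>i}E^x\Delta_l'.
\]
Given $W_{<l}$, the variable $\Delta_l'$ has mean zero under $P^{x'}$. By \eqref{forget}, its conditional mean under $P^x$ is at most $2Kru\,0.9^{l-i}E^{x'}(|\Delta_l'|\mid W_{<l})$ in modulus. Changing the measure on the earlier steps, we obtain
\[
|G_i(x)-G_i(x')|\le Cru^2R_i(x'),\qquad R_i(x')=\sum_{l>i}0.9^{\,l-i}E(|\Delta_l|\mid W_{<i},W_i=x').
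\]

The set $\{x':\omega_i(x')^4\le2K\}$ has conditional probability at least $0.49$. For $x'$ in this set, square the last inequality and integrate over $x$. A variance is at most the second moment about any point, so $E(\Delta_i^2\mid W_{<i})\le Cr^2R_i(x')^2$. Averaging over $x'$ in this set and then over $W_{<i}$ gives
\[
\|\Delta_i\|_2\le Cr\sum_{l>i}0.9^{\,l-i}\|\Delta_l\|_2 .
\]
By Young's convolution inequality, $\sum_{i\text{ odd}}\|\Delta_i\|_2^2\le Cr^2\var\Psi$. In the same way, the martingale differences $\tilde\Delta_i$ of $\Phi$ satisfy $\sum_{i\text{ even}}\|\tilde\Delta_i\|_2^2\le Cr^2\var\Phi$. Now apply the Cauchy--Schwarz inequality separately to the odd and the even terms of $\cov(\Phi,\Psi)=\sum_iE(\tilde\Delta_i\Delta_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
We use the sequence of Section \ref{sec4}. The constants below may depend on $\tau$, but not on $a$ or on $\epsilon\le1/100$.

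\emph{Moments of a block.}
A typical $j$-block has $N$ children, with $P(N=k)=2^{-k}$ for $k\ge1$. Given $N$, their shapes are independent and typical. Thus $EN=2$, $EN(N-1)=4$ and $P(N\ge2)=1/2$. For a typical $j$-block put $X=Y_B/\sigma_j$, $c_j=E(X\phi_B)$ and $K_j=EX^4$. Then $|c_j|\le1$, and \eqref{couple} gives
\[
\sigma_j^2=\sigma_{j-1}^2(2-r_jc_{j-1}^2),\qquad K_j\le\frac{(1+r_j)(2K_{j-1}+12)}{(2-r_j)^2}\le0.52K_{j-1}+3.1 .
\]
Hence $\sigma_j\ge1.41\sigma_{j-1}$ and $K_j\le\bar K:=\max(K_0,7)$.

Let $X'$ be a conditionally independent copy of $X$ given the shape. The conditional mean of $X$ is zero, so $E(X-X')^2=2$. The event $\max(X^2,X'^2)>8\bar K$ contributes at most $4\cdot2\bar K/(8\bar K)=1$ to this expectation. By antisymmetry,
\[
c_j=\tfrac12E\{(X-X')\kappa(X,X')\}\ge\tfrac12(1+8\bar K)^{-2}.
\]
Consequently
\begin{equation}\label{sigma}
\sigma_J^2\le2^J\exp\Bigl\{-c\,\epsilon\sum_{j=1}^Ja(4^j)\Bigr\}.
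\end{equation}

\emph{The variance bound.}
Let $J=\lceil\log_2n\rceil$ and $t\le n$. Index the bond $(l,l+1)$ by $l$. Let $p_j$ be the first bond of height at least $j$ with index at least $0$, and $q_j$ the first with index at least $t$. Writing $Y(p,q]=\sum_{p<l\le q}(I_l-\tau)$, we have
\[
S_t=\sum_{j<J}Y(p_j,p_{j+1}]-\sum_{j<J}Y(q_j,q_{j+1}]+Y(p_J,q_J].
\]
Each term is a sum over consecutive $j$-blocks, with $j=J$ in the last term. The event that the $k$th block is included is determined by the bonds up to its starting bond. It is therefore independent of the shape of that block, which is typical. Its probability is $2^{-k}$ in the first two sums, and at most $\binom tk2^{-Jk}\le1/k!$ in the last term. By Minkowski's inequality,
\[
\|S_t\|_2\le C\sum_{j\le J}\sigma_j\le C\sigma_J .
\]
Summation by parts bounds the $L^2$ norm of each entry of $T_n^T\psi$ by $2\max_{t\le n}\|S_t\|_2$. Hence $\lambda_{\max}(M_n^{WI})\le C_d\,\sigma_J^2/n^2$. Finally, $\sum_{k\le n}a(k)/k\le2+3\sum_{j=1}^Ja(4^j)$, so \eqref{sigma} gives the stated bound.

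\emph{Exploring the sequence from the origin.}
It remains to bound the mixing coefficients. Fix a large $k$, and now put $h=\lfloor k/2\rfloor$, $J=\lceil\log_4k\rceil$ and $r=\epsilon a(k)$. Then $r_j\le r$ for $j\ge J$. By stationarity, and by conditioning on $(I_t)$ in Step 4, it is enough to bound $\cov(\Phi,\Psi)$ for $[0,1]$-valued functions $\Phi$ of $(I_t)_{t\le-h}$ and $\Psi$ of $(I_t)_{t\ge h}$.

Let $B_j$ be the $j$-block that contains $0$. Let $U_j$ and $V_j$ be the lists of its children to the left and to the right of $B_{j-1}$. Each entry of a list is recorded with its shape and its values $I_t$, but without its position. Write
\[
W_0=B_J,\qquad (W_1,W_2,W_3,\dots)=(U_{J+1},V_{J+1},U_{J+2},\dots),
\]
where $W_0$ includes the endpoints, shape and values of $B_J$. The heights are independent and geometric, so the shapes in $W_0,W_1,\dots$ are independent. Each list has $l$ entries with probability $2^{-l-1}$ for $l\ge0$, and these have independent typical shapes.

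Define reference laws $Q_l$ by giving the shapes their true law and giving the entries independent values with laws $\pi_B$. There is one exception: if $U_j$ has at least two entries, its first two carry the factor \eqref{couple}. By Step 3, the conditional law of $W_l$ given its predecessors has density $1+\xi_l$ with respect to $Q_l$. Here $\xi_l=-r_j\phi_{B_{j-1}}\phi_{B'}$ in the following two cases, and $\xi_l=0$ otherwise:
\begin{itemize}
\item $W_l=U_j$ has the single entry $B'$;
\item $W_l=V_j$ has first entry $B'$, and $U_j$ is empty.
\end{itemize}

\emph{Loss of memory between levels.}
The earlier levels enter $\xi_l$ only through the \emph{state} $(y,\nu)=(Y_{B_{j-1}},\nu_{B_{j-1}})$. The state of $B_j$ is a function of this state and of the lists $U_j,V_j$. Both rules make sense for any real $y$ and any law $\nu$ with a finite mean. Measure the distance between states by $|y-y'|+d_1(\nu,\nu')$, where $d_1$ is the supremum of $|\int g\,d(\nu-\nu')|$ over $1$-Lipschitz $g$. With $\sigma=\sigma_{j-1}$, the function $\phi_{j-1}$ is $(2/\sigma)$-Lipschitz in the state. We need two further facts.

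First, with the lists fixed, one level multiplies the distance between states by at most $1+9r_j\le1.09$. The coordinate $y$ is only translated. If $B_{j-1}$ is not one of the two children in \eqref{couple}, then $\nu$ is only convolved with a fixed law. Otherwise let $B'$ be the other child in \eqref{couple}, and let $Y''$ be the sum over the remaining children. For $1$-Lipschitz $g$,
\[
\int g\,d\nu_{B_j}=\int g_1\,d\nu-r_j\int\phi_{j-1}(x,\nu)\,g_2(x)\,\nu(dx),
\]
where $g_1(x)=Eg(x+Y_{B'}+Y'')$ and $g_2(x)=E\{\phi_{B'}\,g(x+Y_{B'}+Y'')\}$, both computed under the product law. These two functions are $1$-Lipschitz. Since $\phi_{B'}$ has mean zero, $|g_2|\le E|\phi_{B'}Y_{B'}|\le2\sigma$. The second integrand is therefore $5$-Lipschitz in $x$ and $4$-Lipschitz in $\nu$, which proves the first fact.

Second, the same bound on $g_2$ shows that $\nu_{B_j}$ is always within distance $2r_j\sigma$ of the convolution of the laws of its children. So replacing one list $x$ at level $j$ by another list $x'$ moves the state of $B_j$ by at most $\sigma\{\omega(x)+\omega(x')\}$, where
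\[
\omega(x)=1+\frac1\sigma\sum_{B\text{ in }x}\Bigl(|Y_B|+\int|u|\,\nu_B(du)\Bigr).
\]
The bound $K_j\le\bar K$ and Minkowski's inequality give $\int\omega^4dQ_l\le C$.

There are two steps per level, and $1.09/1.41<0.9^2$. The two facts therefore give \eqref{forget} with a constant $K$ that depends only on $\tau$. The direct effect of $U_j$ on the density of $V_j$ is at most $r$, so it also satisfies \eqref{forget}.

\emph{The mixing bound.}
The block $B_J$ consists of the site $0$ and the lists $U_j,V_j$ with $j\le J$. Each list has one entry on average, so $E|Y_{B_J}|\le\sigma_0+2\sum_{j<J}\sigma_j\le C\sigma_J$. Hence the expected distance between the state of $B_J$ and the state $(0,\delta_0)$ is at most $C\sigma_J$, where $\delta_0$ is the point mass at $0$.

Let $\tilde P$ be the law under which $W_0$ has its true distribution, but the later steps start from the state $(0,\delta_0)$. By the first fact, the largest difference between the two conditional densities at step $l$ has expectation at most $Cr\,0.9^l$. Summing over $l$ shows that $\tilde P$ is within $Cr$ of the true law in total variation.

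Let $\tilde\Phi$ equal $\Phi$ if the left endpoint of $B_J$ exceeds $-h$, and $0$ otherwise. Define $\tilde\Psi$ similarly on the right. Each changes the original function with probability at most $(1-2^{-J})^h\le Ce^{-\sqrt k/5}$. The variable $\tilde\Phi$ is a function of the left endpoint and the lists $U_j$, $j>J$. The variable $\tilde\Psi$ is a function of the right endpoint and the lists $V_j$, $j>J$.

Under $\tilde P$, the two endpoints are independent of each other and of $(W_l)_{l\ge1}$. We may therefore integrate them out and apply Lemma \ref{lem:weak}, which bounds the covariance of $\tilde\Phi$ and $\tilde\Psi$ under $\tilde P$ by $Cr$ in modulus. Altogether,
\[
\alpha(k)\le C\epsilon\,a(k)+Ce^{-\sqrt k/5}.
\]
Choose $\epsilon$ so that $C\epsilon\le1/2$. Since $a(k)\ge1/k$ for large $k$, we conclude that $\alpha(k)\le a(k)$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
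If $\alpha(k)=O((\log k)^{-\gamma})$, then $\ell(\alpha(k))=O((\log k)^{-\gamma}\log\log k)$. Hence $A_n$ is bounded for $\gamma>1$, and $A_n=O((\log n)^{1-\gamma}\log\log n)$ for $\gamma<1$. The lower bounds follow from Theorem \ref{thm:lower}.

For the upper bounds, apply Theorem \ref{thm:example} with $a(k)=\{\log(k+2)\}^{-\gamma}$. The sum $\sum_{k\le n}a(k)/k$ has order $\log\log n$ if $\gamma=1$, and order $(\log n)^{1-\gamma}$ if $\gamma<1$.
\end{proof}

\end{document}
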